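# A Short Proof of the Upper Bound for Discrete Competitive Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A leader and a follower open facilities in turn at fixed costs. Each client chooses an open facility according to his own linear order and brings it a nonnegative income that depends only on the client. The follower's ties are resolved against the leader. We give a short proof of Beresnev's upper bound for the leader's profit. The idea is to examine an optimal reply of the follower that has the most facilities, instead of one that is worst for the leader. The bound then follows from a single inequality. We also reprove polynomial solvability on an $n$-vertex path with positive edge lengths, preferences by distance, and nonnegative fixed costs, lowering the running time from $O(n^5)$ to $O(n^3)$.

**Key words:** *two-level programming, competitive location, upper bound, optimal reply, estimation function*

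## INTRODUCTION

In competitive location, the first firm must choose its sites knowing that a rival will then take some of its clients. This is a game of Stackelberg type [9]. A model with fixed opening costs appears in [6]. Beresnev [1] studied two such models in which the clients rank the sites. His main result [1, Theorem 2] bounds the leader's profit by means of a one-level problem, the minimization of a pseudo-Boolean *estimation function*. He also solved both models on paths in time $O(n^5)$ [1, Theorem 1].

Upper bounds and algorithms based on them were developed further in [2–5], and the complexity of the problem was studied in [7]. Bounds that use only the local optimality of the follower's reply are considered for general two-level programs in [8]. Our comparison below is with the proof in [1]. We know of no simpler one, but we have not examined the proofs of the later extensions in detail.

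That proof has three stages. First, the problem is rewritten as a pseudo-Boolean two-level program. Next, one takes an optimal reply that is worst for the leader and argues by contradiction: an enlarged reply is shown to be again optimal, and then to be strictly worse for the leader. Finally, a second lemma turns the conclusion into an inequality between products of Boolean variables.

In this paper, we use the fact that *any* optimal reply bounds the leader's guaranteed profit from above, so we may choose a convenient one. We take one with the most facilities. Adding a facility to it strictly lowers the follower's profit, and this strict inequality yields the condition that defines the estimation function. The two-level reformulation, the argument by contradiction with its two objective functions, and the second lemma are no longer needed. The estimation function and the idea of adding one facility to a reply are due to Beresnev. Choosing a largest optimum is a standard extremal device, and our contribution to the bound is its use here.

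Section 1 states the problems. Section 2 treats paths. It keeps from [1] the division into gaps, the reduction to two facilities per gap, and the dynamic program, and adds a formula for incomes that makes each gap solvable in linear time. Section 3 proves the upper bound and does not depend on Section 2. Section 4 gives two examples.

## 1. FORMULATION OF THE PROBLEMS

We use the following notation:

$I=\{1,\dots,m\}$ is the set of sites and $J=\{1,\dots,n\}$ is the set of clients;

$b_j\ge 0$ is the income brought by client $j$;

$f_i$ and $g_i$ are the costs of opening facility $i$ for the leader and the follower;

$\prec_j$ is the linear order of client $j$ on $I$, where $k\prec_j i$ means that $j$ prefers $k$ to $i$.

We write $b(A)=\sum_{j\in A}b_j$, and similarly for $f$ and $g$.

The leader opens a nonempty set $X\subseteq I$, and the follower opens a *reply* $Z\subseteq I\setminus X$. Each client $j$ chooses the $\prec_j$-first element of $X\cup Z$. Let $R(X,Z)$ be the total income from the clients who choose a facility of $Z$. The profits of the follower and the leader are

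$$P(X,Z)=R(X,Z)-g(Z),\qquad L(X,Z)=b(J)-R(X,Z)-f(X).$$

In *Problem P*, the follower maximizes $P(X,Z)$. In *Problem R*, the follower maximizes $R(X,Z)$ over the *admissible* replies, those in which every $i\in Z$ earns at least $g_i$. Let $L_P(X)$ and $L_R(X)$ be the least values of $L(X,Z)$ over the optimal replies in the respective problems. The leader maximizes $L_P(X)$ or $L_R(X)$.

These are the problems (19)–(27) and (19)–(21), (28)–(34) of [1]. Indeed, the constraints there allow the assignment variable $z_{ij}$ to equal 1 only if $i\in Z$ and $j$ chooses $i$. Since $b_j\ge0$, setting all the allowed variables to 1 preserves feasibility and does not change the income of an optimal solution.

As observed in [1], for every $X$ we have

$$L_R(X)\le L_P(X). \tag{1}$$

To see this, note that closing a facility of the follower lowers $R$ by at most the income of that facility. So an optimal reply in Problem P is admissible, since otherwise closing a facility would increase $P$. An optimal reply in Problem R therefore takes at least as much income from the leader.

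## 2. COMPETITIVE LOCATION ON A PATH

Let $I=J=\{1,\dots,n\}$ be the vertices of a path with positive edge lengths, numbered from left to right. Each client ranks the sites by distance, with ties broken in any fixed way. In this section we assume that $g_i\ge0$ for all $i$.

For vertices $u<v$, put $C(u,v)=\{j\mid u\prec_j v\}$. Add two dummy vertices $0$ and $n+1$, with $C(0,v)=\varnothing$, $C(u,n+1)=J$, and $f_{n+1}=0$. The pair $(0,n+1)$ is never used. Put $B(u,v)=b(C(u,v))$. All these numbers can be computed in time $O(n^3)$.

The set $C(u,v)$ contains every vertex strictly to the left of the midpoint between $u$ and $v$, and none strictly to its right. The midpoint moves strictly to the right when $u$ or $v$ increases. Hence $C(u,v)\subseteq C(u',v')$ whenever $u\le u'$ and $v\le v'$, and $B$ is nondecreasing in both arguments. It follows that if $u<v<w$ are consecutive in $X\cup Z\cup\{0,n+1\}$, then the clients of $v$ form the set $C(v,w)\setminus C(u,v)$, and the income of $v$ is

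$$B(v,w)-B(u,v). \tag{2}$$

Call a pair $a<c$ of consecutive elements of $X\cup\{0,n+1\}$ a *gap*. In Problem P, resolving ties against the leader means maximizing the follower's vector (profit, income) lexicographically. By (2), in both problems the follower's objective is a sum over the gaps, and the choices in different gaps are independent. Let $r(a,c)$ be the follower's resulting income in the gap $(a,c)$. The leader's profit equals

$$b(J)-\sum_{\text{gaps }(a,c)}\bigl(f_c+r(a,c)\bigr).$$

Thus an optimal $X$ is given by a shortest route from $0$ to $n+1$ in the acyclic digraph with arcs $(a,c)\ne(0,n+1)$, $a<c$, of length $f_c+r(a,c)$. Dynamic programming finds this route in time $O(n^2)$. It remains to compute each $r(a,c)$ in time $O(n)$.

Let $s\le t$ be the first and last facilities of the follower in the gap. The sum of the incomes (2) telescopes to

$$B(t,c)-B(a,s). \tag{3}$$

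Closing the facilities strictly between $s$ and $t$ preserves (3), does not raise the cost, and does not lower the incomes of $s$ and $t$. So it suffices to compare the empty reply, the $O(n)$ single facilities, and the best pair $s<t$, keeping only the admissible candidates in Problem R.

In Problem P, the vector (profit, income) of a pair is

$$\bigl(B(t,c)-g_t,\ B(t,c)\bigr)-\bigl(B(a,s)+g_s,\ B(a,s)\bigr).$$

The best pair is found in one pass over $t$, by storing the lexicographic minimum of the second vector over $a<s<t$.

In Problem R, a pair is admissible if and only if

$$B(s,t)-B(a,s)\ge g_s,\qquad B(t,c)-B(s,t)\ge g_t. \tag{4}$$

Start with $s=a+1$ and $t=c-1$. While $s<t$ and (4) fails, increase $s$ by one if the first inequality fails, and otherwise decrease $t$ by one. A failure of the first inequality persists for smaller $t$, and a failure of the second persists for larger $s$. Hence every admissible pair stays within $[s,t]$. After $O(n)$ steps, either $s\ge t$ and there is no admissible pair, or we reach an admissible pair that maximizes (3) by the monotonicity of $B$.

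This establishes

**Theorem 1.** *On an $n$-vertex path with positive edge lengths, preferences by distance, and nonnegative $b_j$ and $g_i$, Problems P and R can be solved with $O(n^3)$ arithmetic operations and comparisons.*

## 3. UPPER BOUND FOR THE LEADER'S PROFIT

We return to arbitrary orders and costs, and recall the sets of [1] that define the bound. Let

$$S_{ij}=\{l\in I\mid i\preccurlyeq_j l\}$$

consist of $i$ and all the sites that $j$ ranks below $i$. For $k\prec_j i$, let

$$J_j(k,i)=\{h\in J\mid k\prec_h i\ \text{ and }\ i\preccurlyeq_h l\text{ for all }l\in S_{ij}\}.$$

These are the clients who like $i$ best in $S_{ij}$ but prefer $k$ to $i$. Finally, put

$$I_j=\{i\in I\mid g_k>b(J_j(k,i))\ \text{ for all }k\prec_j i\}.$$

In the notation of [1], with $i_0=i$ and $j_0=j$, the set $S_{ij}$ is the complement of $N(i_0,j_0)$, and $J_j(k,i)$ is $J(k,i_0)$.

Fix a nonempty $X\subseteq I$. Among the optimal replies to $X$ in Problem P, let $Z$ be one with the most facilities.

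**Lemma 1.** *If client $j$ chooses a facility $i\in X$ from $X\cup Z$, then $i\in I_j$.*

**Proof.** Let $k\prec_j i$. Since $j$ chooses $i$, all the open facilities lie in $S_{ij}$. So the site $k$ is free, and every client of $J_j(k,i)$ chooses the leader's facility $i$. By opening $k$, the follower wins all these clients and loses none. The reply $Z\cup\{k\}$ is larger than $Z$ and therefore not optimal. Hence

$$0>P(X,Z\cup\{k\})-P(X,Z)\ge b(J_j(k,i))-g_k,$$

as required. □

The leader thus earns only from clients $j$ with $X\cap I_j\ne\varnothing$. Since $Z$ is an optimal reply,

$$L_P(X)\le L(X,Z)\le\sum_{j:\,X\cap I_j\ne\varnothing}b_j-f(X). \tag{5}$$

To express this in the form used in [1], define the estimation function and its penalized minimum by

$$f^0(y)=-\sum_{i\in I}f_iy_i+\sum_{j\in J}b_j\prod_{i\in I_j}y_i,\qquad f^0=\min_{y\in\{0,1\}^m}\Bigl\{f^0(y)+F\prod_{i\in I}y_i\Bigr\}.$$

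Here $F>\min_i f_i$ in [1], but any real $F$ will do. Let $y$ be the $(0,1)$-vector whose zeros are the elements of $X$. The right-hand side of (5) equals $b(J)-f(I)-f^0(y)$. Moreover, $f^0(y)\ge f^0$, because $X\ne\varnothing$ makes the penalty vanish. Together with (1), this gives

**Theorem 2.** *Let $b_j\ge0$ for all $j\in J$, and let the orders and fixed costs be arbitrary. Then, for every nonempty $X\subseteq I$,*

$$L_R(X)\le L_P(X)\le UB=\sum_{j\in J}b_j-\sum_{i\in I}f_i-f^0 .$$

*In particular, $UB$ bounds the leader's optimal profit in both Problem P and Problem R.*

## 4. NUMERICAL EXAMPLES

The first example shows that $Z$ cannot be replaced by an arbitrary optimal reply. Take a path with two vertices, with all $b_j$, $f_i$, and $g_i$ equal to 1, and let $F=2$. Then $I_1=\{1\}$, $I_2=\{2\}$, and $UB=0$. For $X=\{1\}$, both replies $\varnothing$ and $\{2\}$ give the follower profit 0. The smaller reply leaves the leader profit $1>UB$. The larger leaves profit 0, so the bound is attained.

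The second example shows that our reply can differ from the one used in [1]. Take four sites and three clients of income 1, and let $X=\{4\}$, $g_1=g_2=1$, and $g_3=3$. Let the sets of sites that clients 1, 2, and 3 prefer to site 4 be $\{1,3\}$, $\{2,3\}$, and $\{3\}$, respectively. The optimal replies in Problem P are $\varnothing$, $\{1\}$, $\{2\}$, $\{1,2\}$, and $\{3\}$, all with profit 0. The worst for the leader is $\{3\}$, which takes every client. The largest is $\{1,2\}$, which leaves client 3 to the leader. In agreement with Lemma 1, we have $4\in I_3$, since $J_3(3,4)=\{3\}$ and $g_3>b_3$.
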